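\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tnorm}{\mathcal{T}}
\newcommand{\imp}{\mathcal{I}}
\newcommand{\low}{\underline{apr}_R}
\newcommand{\upp}{\overline{apr}_R}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{A Short Proof of the Granular Representation of\\
Choquet- and Sugeno-Based Fuzzy Rough Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fuzzy rough approximation can be read as a collection of decision rules when it is a union of
fuzzy granules. Consider a finite universe, a left-continuous t-norm $\tnorm$, its residual
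implicator and a $\tnorm$-equivalence relation. In this setting, Theerens and Cornelis proved that
the Sugeno-based approximations are such unions for every monotone measure, and that so are the
Choquet-based ones if $\tnorm$ is directionally convex. We give a shorter, self-contained proof of
both results. A Sugeno-based approximation is a union of intersections of consistent fuzzy sets, a
Choquet-based approximation is a convex combination of Sugeno-based ones, and under the respective
hypotheses these operations preserve consistency. The argument treats lower and upper approximations
together, and needs neither Jensen-type inequalities for non-additive integrals nor concavity of the
implicator. A three-element example shows that directional convexity is necessary if the Choquet
result is to hold for all monotone measures.
\end{abstract}

\section{Introduction}
Fuzzy rough sets \cite{dubois} describe a concept by a lower and an upper approximation, computed
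from a graded similarity between objects. In the classical model \cite{radzikowska} these are a
minimum and a maximum over the universe, so one noisy object can determine them. More tolerant models
aggregate with an ordered weighted average (OWA) \cite{owa}, a Choquet integral \cite{cfrs} or a
Sugeno integral \cite{tc}. All three belong to the family of fuzzy quantifier-based fuzzy rough sets.

For rule induction, one wants the approximations to be unions of fuzzy granules \cite{chen}, since
each granule encodes a rule. Palangeti\'c et al.\ \cite{palOWA} obtained this for the OWA model with
a directionally convex (D-convex) left-continuous t-norm and its residual implicator. Working with a
$\tnorm$-equivalence relation on a finite universe, Theerens and Cornelis carried the result over to
arbitrary Choquet integrals, and showed that Sugeno integrals do not require D-convexity
\cite[Theorems 3.4 and 4.2]{tc}. Theirs is the only earlier proof of these two theorems that we know.
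It moves a classical approximation operator through the integral sign. This takes two Jensen-type
inequalities for each integral, a lemma exchanging integrals with minima and maxima, a concavity
result for the implicator from \cite{palOWA}, and separate chains of estimates for the lower and the
upper approximation.

We prove the same theorems without these tools. Nothing is moved through an integral. Instead, we
write each approximation as a combination of fuzzy sets that are visibly consistent. Unions and
intersections suffice in the Sugeno case. The Choquet case is then a consequence of the Sugeno case,
obtained by taking one ordinary weighted mean.

The ingredients are known, and our contribution is to combine them into this proof. Consistent sets
are the extensional sets of similarity-based reasoning, whose lattice properties are classical
\cite{klawonn,bodenhofer}. The max--min form of the Sugeno integral goes back to Sugeno
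\cite{sugeno}; see also \cite{marichal}. Lemma~\ref{lem:choquet} combines the decomposition of a
monotone measure into $\{0,1\}$-valued ones \cite{radojevic} with the agreement of the two integrals
for such measures \cite{murofushi}. The closest precedent for our averaging step is
\cite[Proposition 3.3]{palML}: for a D-convex t-norm, a random fuzzy set whose quantiles are assumed
to be granularly representable has a granularly representable mean. Each of these facts is proved
below in the form in which we use it.

Section~\ref{sec:prelim} fixes the definitions and collects the properties of consistent sets.
Sections~\ref{sec:sugeno} and~\ref{sec:choquet} deal with the Sugeno and the Choquet model.
Section~\ref{sec:counter}, which is not needed for the proof, shows what fails without D-convexity,
and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

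\subsection{Fuzzy rough sets and consistency}
The following assumptions hold throughout. The universe $X$ has $n$ elements, $1\le n<\infty$. Fuzzy
sets are maps $X\to[0,1]$, and their unions and intersections are pointwise suprema and infima. We
fix a left-continuous t-norm $\tnorm$, written $a*b=\tnorm(a,b)$, and its residual implicator
$\imp(a,c)=\sup\{b\in[0,1]\mid a*b\le c\}$. By left-continuity the supremum is attained, so
\begin{equation}\label{eq:res}
  a*b\le c\iff b\le\imp(a,c).
\end{equation}
Finally, $R:X\times X\to[0,1]$ is a $\tnorm$-equivalence relation: $R(x,x)=1$, $R(x,y)=R(y,x)$ and
$R(x,y)*R(y,z)\le R(x,z)$ for all $x,y,z\in X$.

Given a fuzzy set $A$, each $z\in X$ determines two fuzzy sets
\[
  L_z(y)=\imp(R(z,y),A(z)),\qquad U_z(y)=R(z,y)*A(z).
\]
The classical approximations \cite{radzikowska} are $\low(A)=\bigcap_{z\in X}L_z$ and
$\upp(A)=\bigcup_{z\in X}U_z$.

\begin{defn}[cf.\ \cite{chen,tc}]
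For $z\in X$ and $\lambda\in[0,1]$, the \emph{granule} $R_\lambda(z)$ is the fuzzy set
$y\mapsto R(z,y)*\lambda$. A fuzzy set $B$ is \emph{granularly representable} if it is the union of
the granules it contains. It is \emph{consistent} if
\begin{equation}\label{eq:cons}
  R(x,y)*B(y)\le B(x)\qquad\text{for all }x,y\in X.
\end{equation}
\end{defn}

\begin{prop}[cf.\ \cite{chen,palML}]\label{prop:gran}
A consistent fuzzy set $B$ satisfies $\low(B)=B=\upp(B)$ and is granularly representable.
\end{prop}
\begin{proof}
By \eqref{eq:cons}, symmetry and \eqref{eq:res}, we have
$R(z,y)*B(z)\le B(y)\le\imp(R(z,y),B(z))$, with equalities for $z=y$. Taking the maximum over $z$ on
the left and the minimum on the right gives $\upp(B)=B=\low(B)$. The first equality says that $B$ is
the union of the granules $R_{B(z)}(z)$, and hence of all granules contained in $B$.
\end{proof}

\begin{prop}[cf.\ \cite{klawonn,bodenhofer}]\label{prop:lattice}
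The sets $U_z$ and $L_z$ and the constant fuzzy sets are consistent. Finite unions and intersections
of consistent sets are consistent.
\end{prop}
\begin{proof}
Symmetry and transitivity give
\begin{gather*}
  R(x,y)*R(z,y)*A(z)\le R(z,x)*A(z),\\
  R(z,x)*R(x,y)*L_z(y)\le R(z,y)*L_z(y)\le A(z),
\end{gather*}
where the last step is \eqref{eq:res}. The first line is \eqref{eq:cons} for $U_z$, and
\eqref{eq:res} turns the second into \eqref{eq:cons} for $L_z$. Constants are consistent because
$r*c\le c$. The last claim holds because the non-decreasing map $b\mapsto R(x,y)*b$ commutes with
finite maxima and minima.
\end{proof}

\subsection{Choquet- and Sugeno-based fuzzy rough sets}
A \emph{monotone measure} is a map $\mu$ from the subsets of $X$ to $[0,1]$ that is non-decreasing
under inclusion, with $\mu(\emptyset)=0$ and $\mu(X)=1$.

\begin{defn}\label{def:int}
For $f:X\to[0,1]$, number the elements of $X$ so that $f(x_1)\le\dots\le f(x_n)$, and put
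$E_i=\{x_i,\dots,x_n\}$ and $E_{n+1}=\emptyset$. The \emph{Choquet} and \emph{Sugeno integrals} of
$f$ are, respectively,
\[
  \int f\diff\mu=\sum_{i=1}^n\bigl(\mu(E_i)-\mu(E_{i+1})\bigr)f(x_i),\qquad
  \fint f\diff\mu=\max_{1\le i\le n}\min\bigl(\mu(E_i),f(x_i)\bigr).
\]
\end{defn}

\begin{defn}[\cite{cfrs,tc}]
The \emph{Choquet-based} and \emph{Sugeno-based} lower and upper approximations of $A$ are
\begin{align*}
  \underline{C}_\mu A(y)&=\int L_z(y)\diff\mu(z), &
  \overline{C}_\mu A(y)&=\int U_z(y)\diff\mu(z),\\
  \underline{S}_\mu A(y)&=\fint L_z(y)\diff\mu(z), &
  \overline{S}_\mu A(y)&=\fint U_z(y)\diff\mu(z).
\end{align*}
\end{defn}

\begin{defn}[cf.\ \cite{palOWA}]
The t-norm $\tnorm$ is \emph{D-convex} if $b\mapsto r*b$ is convex on $[0,1]$ for every $r\in[0,1]$.
By commutativity, this is convexity in each argument separately.
\end{defn}

\section{Granularity of Sugeno-based approximations}\label{sec:sugeno}
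The numbering in Definition~\ref{def:int} depends on the integrand, and therefore on the point at
which an approximation is evaluated. Maximizing over all subsets removes this dependence.

\begin{lem}[\cite{sugeno}]\label{lem:sugeno}
For every monotone measure $\mu$ and every $f:X\to[0,1]$,
\[
  \fint f\diff\mu=\max_{\emptyset\ne E\subseteq X}\min\Bigl(\mu(E),\,\min_{z\in E}f(z)\Bigr).
\]
\end{lem}
\begin{proof}
The sets $E=E_i$ give the terms in Definition~\ref{def:int}. For any non-empty $E$, let $i$ be the
least index with $x_i\in E$. Then $E\subseteq E_i$ and $\min_{z\in E}f(z)=f(x_i)$, so the term of
$E$ is at most that of $E_i$.
\end{proof}

\begin{thm}\label{thm:sugeno}
Suppose that $X$ is finite, $\tnorm$ is left-continuous with residual implicator $\imp$, and $R$ is a
$\tnorm$-equivalence relation. Then $\underline{S}_\mu A$ and $\overline{S}_\mu A$ are consistent for
every monotone measure $\mu$ and every fuzzy set $A$.
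\end{thm}
\begin{proof}
Regard $\mu(E)$ as a constant fuzzy set. By Lemma~\ref{lem:sugeno}, the two approximations are
\[
  \bigcup_{\emptyset\ne E\subseteq X}\Bigl(\mu(E)\cap\bigcap_{z\in E}K_z\Bigr),
\]
with $K_z=L_z$ and $K_z=U_z$ respectively. Both are consistent by Proposition~\ref{prop:lattice}.
\end{proof}

\begin{cor}[{\cite[Theorem 4.2 and Corollary 4.3]{tc}}]
Under the hypotheses of Theorem~\ref{thm:sugeno}, all monotone measures $\mu_l,\mu_u$ and all fuzzy
sets $A$ satisfy
\[
  \low(\underline{S}_{\mu_l}A)=\underline{S}_{\mu_l}A,\qquad
  \upp(\overline{S}_{\mu_u}A)=\overline{S}_{\mu_u}A,
\]
and both sets are granularly representable.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:sugeno} with Proposition~\ref{prop:gran}.
\end{proof}

\section{Granularity of Choquet-based approximations}\label{sec:choquet}
We now reduce the Choquet model to the Sugeno model. Let $0=t_0<t_1<\dots<t_m=1$ be the values taken
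by a monotone measure $\mu$. For $1\le k\le m$, put
\[
  w_k=t_k-t_{k-1},\qquad
  \mu_k(E)=\begin{cases}1&\text{if }\mu(E)\ge t_k,\\ 0&\text{otherwise.}\end{cases}
\]
The $w_k$ are positive with sum $1$, the $\mu_k$ are monotone measures, and both depend on $\mu$
alone.

\begin{lem}[cf.\ \cite{radojevic,murofushi}]\label{lem:choquet}
For every $f:X\to[0,1]$,
\[
  \int f\diff\mu=\sum_{k=1}^m w_k\fint f\diff\mu_k.
\]
\end{lem}
\begin{proof}
For each $k$ there is exactly one $i$ with $\mu(E_{i+1})<t_k\le\mu(E_i)$. Then $\mu_k(E_j)$ is $1$
for $j\le i$ and $0$ for $j>i$, so $\fint f\diff\mu_k=f(x_i)$. The weights $w_k$ belonging to a given
$i$ telescope to $\mu(E_i)-\mu(E_{i+1})$.
\end{proof}

\begin{thm}\label{thm:choquet}
In addition to the hypotheses of Theorem~\ref{thm:sugeno}, suppose that $\tnorm$ is D-convex. Then
$\underline{C}_\mu A$ and $\overline{C}_\mu A$ are consistent for every monotone measure $\mu$ and
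every fuzzy set $A$.
\end{thm}
\begin{proof}
Let $B$ be either approximation, and let $B_k$ be the corresponding Sugeno-based approximation of $A$
for the measure $\mu_k$. Lemma~\ref{lem:choquet} gives $B=\sum_k w_kB_k$. By the convexity of
$b\mapsto R(x,y)*b$ and then Theorem~\ref{thm:sugeno},
\[
  R(x,y)*B(y)\le\sum_{k=1}^m w_k\bigl(R(x,y)*B_k(y)\bigr)\le\sum_{k=1}^m w_kB_k(x)=B(x).\qedhere
\]
\end{proof}

\begin{cor}[{\cite[Theorem 3.4 and Corollary 3.5]{tc}}]\label{cor:choquet}
Under the hypotheses of Theorem~\ref{thm:choquet}, all monotone measures $\mu_l,\mu_u$ and all fuzzy
sets $A$ satisfy
\[
  \low(\underline{C}_{\mu_l}A)=\underline{C}_{\mu_l}A,\qquad
  \upp(\overline{C}_{\mu_u}A)=\overline{C}_{\mu_u}A,
\]
and both sets are granularly representable.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:choquet} with Proposition~\ref{prop:gran}.
\end{proof}

\section{Failure of granularity without D-convexity}\label{sec:counter}
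D-convexity entered the proof in a single inequality. To see that it cannot be weakened, note first
that every granularly representable set is consistent. Indeed, a granule has the form $U_z$ and is
therefore consistent, and by left-continuity \eqref{eq:cons} passes to arbitrary unions. It is thus
enough to exhibit inconsistent approximations.

\begin{example}
Let $\tnorm$ be any left-continuous t-norm that is not D-convex. Then there are $r,a,b,w\in[0,1]$
such that
\[
  r*c>d,\qquad\text{where } c=wa+(1-w)b\ \text{ and }\ d=w(r*a)+(1-w)(r*b).
\]
On $X=\{1,2,3\}$ consider
\[
  R=\begin{bmatrix}1&1&r\\ 1&1&r\\ r&r&1\end{bmatrix}.
\]
This relation is reflexive, symmetric and min-transitive, hence a $\tnorm$-equivalence relation. Let
$\mu$ be the additive measure with point masses $w$, $1-w$ and $0$, so that
$\int f\diff\mu=wf(1)+(1-w)f(2)$.

For $A=[a,b,0]$ we find $\overline{C}_\mu A=[c,c,d]$. Since $r*c>d$, this violates \eqref{eq:cons} at
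$(x,y)=(3,1)$. For $A'=[r*a,\,r*b,\,0]$ we find $\underline{C}_\mu A'=[d,d,e]$, where
\[
  e=w\,\imp(r,r*a)+(1-w)\,\imp(r,r*b)\ge c
\]
by \eqref{eq:res}. Since $r*e\ge r*c>d$, this violates \eqref{eq:cons} at $(x,y)=(1,3)$. Hence
neither $\overline{C}_\mu A$ nor $\underline{C}_\mu A'$ is granularly representable.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
We have recovered both granularity theorems of \cite{tc}, under their original hypotheses, from two
closure properties. Consistent sets are closed under finite unions and intersections, which accounts
for the Sugeno model. For a D-convex t-norm they are also closed under weighted means, which accounts
for the Choquet model. Among left-continuous t-norms, Corollary~\ref{cor:choquet} holds in its full
generality for the D-convex ones only.

The proof relies on the measure being the same at every point $y$. This is not so for the WOWA and
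YWI lower approximations, whose measures depend on $R(\cdot,y)$ and for which \cite{tc} gives
counterexamples. A natural next step is to determine which point-dependent families of measures still
produce consistent approximations.

\end{document}
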